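# Sharp sampling thresholds for short-horizon Pontryagin-based Nonlinear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontryagin-based Nonlinear Model Predictive Control computes a continuous-time optimal input over a horizon $T_p$, and then holds its initial value for a sampling time $T_S$. We determine how long this value can be held, for short horizons, near an equilibrium that is interior to the constraints and has a controllable linearization. With a large terminal weight, the loop is locally exponentially stable if $T_S/T_p<\theta_\nu$ and unstable if $T_S/T_p>\theta_\nu$. The threshold depends only on the controllability index $\nu$. It is a zero of an explicit polynomial, and $\nu^2\theta_\nu\to 2.131\ldots$ If any diagonal terminal weight may be chosen, every such plant can be stabilized for $T_S/T_p<\theta_{\nu-1}$, while above this value there is a linear plant that no diagonal weight stabilizes.

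## I. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) obtains a feedback law by repeatedly solving an optimal control problem (OCP). Direct methods first parametrize the input. Indirect methods use the Pontryagin Minimum Principle (PMP) and solve a two-point boundary value problem (TPBVP) for the state and the co-state.

Pagone, Boggio, Novara, Proskurnikov and Calafiore [1] study an indirect scheme in which the predicted input is a free function of time, whereas the plant receives its initial value, held until the next sample. Their Theorem 1, whose proof is marked as preliminary, asserts that a suitable diagonal terminal weight gives local practical stability. The argument relies on a large weight, and the only condition on the sampling time is $T_S\le T_p$. Our comments concern this preprint; the hypotheses of the later journal version [2] are not examined here.

The held input is not the one that was optimized. It is therefore natural to ask *for what fraction of the horizon the first optimal input value can be held*.

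The classical stability results concern other implementations. They evaluate the feedback continuously [3], [4], apply a whole arc of the optimal input [5], or use a prediction model that already contains the hold [6], [7]. Sampled-data theory offers sufficient bounds on $T_S$, which depend on the plant and the controller [8], [9].

Closer in spirit is the work of Chen, Ballance and Gawthrop [10], where the stability of an unsampled predictive law based on Taylor expansion depends only on the relative degree and the control order. Chains of integrators are also known to govern fast sampling [11] and short-time minimum-energy control [12]. The squares of the controllability indices appear in the short-time cost asymptotics of Agrachev, Barilari and Rizzi [13]. We borrow this scaling idea. To our knowledge, the exact sampling threshold has not been determined before, even for a chain of integrators of general length.

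For short horizons, and near an interior equilibrium with controllable linearization, we prove that: i) with large terminal weights, stability is lost at a ratio $T_S/T_p=\theta_\nu$ that depends only on the controllability index $\nu$; ii) $2\le\nu^2\theta_\nu<2.14$, so the required number of samples per horizon is quadratic in $\nu$; iii) a stabilizing diagonal weight exists for every plant below $\theta_{\nu-1}$, but not above it. The last result shows that [1, Theorem 1] needs a restriction on $T_S/T_p$, however fast the sampling. Ratios exactly equal to a threshold are not treated.

Section II describes the scheme and its local solution. Section III solves the problem for a chain of integrators. The main theorems are proved in Section IV. Examples and conclusions follow in Sections V and VI.

## II. NMPC Framework

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^{n_x},\ u\in\mathbb R^{n_u},\tag{1}$$
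with the reference state and input translated to the origin. At each time $t_k=kT_S$, the controller minimizes
$$J=\int_0^{T_p}\big(\hat x^TQ\hat x+u^TRu\big)\,d\tau+\hat x(T_p)^TP\hat x(T_p)\tag{2}$$
over square-integrable inputs, subject to $u(\tau)\in U_C$ and $\hat x(\tau)\in X_C$. Here $\hat x$ solves (1) from $\hat x(0)=x(t_k)$, and $Q\succeq0$, $R\succ0$, $P\succ0$. As in [1], the closed loop is defined by $u(t)=u^*(0)$ on $[t_k,t_{k+1})$, where $u^*$ is any minimizer. We write $h=T_S/T_p$.

**Assumption 1.** The maps $f$ and $g$ are of class $\mathcal C^1$, and $f(0)=0$.

**Assumption 2.** The set $U_C$ is closed and convex. Both $U_C$ and $X_C$ contain the origin in their interior, and either may be the whole space.

**Assumption 3.** The pair $A=Df(0)$, $B=g(0)$ is controllable. Its controllability index $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n_x$.

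A linear change of input gives $R=I$ without affecting $\nu$, $P$ or the state trajectories. All proofs use this normalization. The spectral radius is denoted by $\rho$.

### A. Local Pontryagin-based NMPC Solution

Let $\Pi$ solve
$$-\dot\Pi=A^T\Pi+\Pi A+Q-\Pi BB^T\Pi,\qquad \Pi(T_p)=0.$$
Let $\Psi(\tau)$ be the transition matrix of $A-BB^T\Pi$ from $\tau$ to $T_p$, and set
$$W=\int_0^{T_p}\Psi BB^T\Psi^Td\tau,\qquad Z=P^{-1}.$$
Feedback preserves controllability, so $W\succ0$. By completion of squares, the unconstrained OCP for $(A,B)$ with initial state $x$ has the solution
$$u(\tau)=-B^T\Pi(\tau)\hat x(\tau)-B^T\Psi(\tau)^T(Z+W)^{-1}\Psi(0)x.\tag{3}$$
Its initial value is $-Kx$, and holding this value gives the transition matrix $M$, where
$$K=B^T\Pi(0)+B^T\Psi(0)^T(Z+W)^{-1}\Psi(0),\qquad M=e^{AT_S}-\int_0^{T_S}e^{A\tau}d\tau\,BK.\tag{4}$$
These formulas are continuous in $(A,B,Q,Z)$ for controllable $(A,B)$ and $Q,Z\succeq0$. The value $Z=0$ corresponds to the constraint $\hat x(T_p)=0$.

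**Proposition 1.** *Let Assumptions 1–3 hold, and fix the weights, $T_p$ and $T_S$. For small initial states $x$ the OCP has a minimizer, and every minimizer is continuous with $u^*(0)=-Kx+o(|x|)$. The origin of the closed loop is locally exponentially stable if $\rho(M)<1$, and unstable in the sense of Lyapunov if $\rho(M)>1$.*

*Proof.* The input $u=0$ is feasible and costs $O(|x|^2)$. Any input that does at least as well has $\|u\|_{L^2}=O(|x|)$, hence $\sup|\hat x|=O(|x|)$ by Gronwall's inequality. The state constraint is thus inactive. A minimizer exists by weak compactness, since (1) is affine in $u$ and $U_C$ is closed and convex.

By the PMP, $u^*$ is the projection of $-\frac12g(\hat x)^T\lambda$ onto $U_C$, where
$$\dot\lambda=-\big(\partial_x(f+gu^*)\big)^T\lambda-2Q\hat x,\qquad\lambda(T_p)=2P\hat x(T_p).$$
Gronwall's inequality gives $\sup|\lambda|=O(|x|)$. Hence the projection is inactive, and $u^*$ is continuous and uniformly $O(|x|)$.

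The pair $(\hat x,\lambda)$ therefore solves the TPBVP of the linear-quadratic problem with a forcing term that is uniformly $o(|x|)$. That linear TPBVP is uniquely solvable by strict convexity, so its solution depends boundedly on the forcing. This gives $u^*(0)=-Kx+o(|x|)$.

Consequently $x(t_{k+1})=Mx(t_k)+o(|x(t_k)|)$, and the state is $O(|x(t_k)|)$ between samples. Lyapunov's indirect method, which needs only this remainder estimate, concludes the proof. ∎

## III. Sample-and-Hold Solution for a Chain of Integrators

Consider the chain $\dot\xi_1=u$, $\dot\xi_j=\xi_{j-1}$ for $2\le j\le n$, whose matrices are denoted by $(A_n,e_1)$. In this section $T_p=1$ and $Q=0$.

### A. Optimal Gain

Define
$$k_{n,j}=\frac1{j!}\prod_{l=0}^{j-1}(n^2-l^2),\qquad\kappa_n=(k_{n,1},\dots,k_{n,n}),$$
so that $k_{n,0}=1$ and $k_{n,j}=0$ for $j>n$. Direct subtraction gives
$$k_{m+1,i+1}-k_{m,i+1}=(2m+1)\frac{(m+i)!}{(m-i)!\,i!},\qquad0\le i\le m.\tag{5}$$
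The next proposition collects classical facts. The feedback is Kleinman's [3], and the inequality is Kalman's [14].

**Proposition 2.** *For $Z=0$, the gain (4) of the chain is $\kappa_n$. The matrix $A_n-e_1\kappa_n$ is Hurwitz, and $F_n(s)=\sum_jk_{n,j}s^{-j}$ satisfies $|F_n(\mathrm i\omega)|\ge1$ for real $\omega\ne0$.*

*Proof.* By (3), the optimal input is a polynomial of degree less than $n$. With $L_m$ the Legendre polynomials, put
$$q(\tau)=\sum_{m<n}(2m+1)L_m(1-2\tau),\qquad L_m(1-2\tau)=\sum_{i\le m}\frac{(m+i)!}{(m-i)!\,(i!)^2}(-\tau)^i.$$
Orthogonality, followed by integration by parts with $\xi(1)=0$, yields
$$u(0)=\int_0^1qu\,d\tau=-\sum_{i<n}(-1)^iq^{(i)}(0)\,\xi_{i+1}(0).$$
By (5), the sum defining $(-1)^iq^{(i)}(0)$ telescopes to $k_{n,i+1}$.

Next, $\kappa_n=e_1^TX^{-1}$, where $X=\int_0^1e^{-A_n\tau}e_1e_1^Te^{-A_n^T\tau}d\tau$ satisfies
$$A_nX+XA_n^T=e_1e_1^T-dd^T,\qquad d=e^{-A_n}e_1.$$
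Replacing $A_n$ by $A_n-e_1\kappa_n$ on the left turns the right side into $-e_1e_1^T-dd^T$. Controllability then gives the Hurwitz property. Multiplying the displayed identity by $\kappa_n(\mathrm i\omega I-A_n)^{-1}$ on the left and by its adjoint on the right gives $|F_n(\mathrm i\omega)|^2=1+|\kappa_n(\mathrm i\omega I-A_n)^{-1}d|^2$. ∎

### B. Critical Ratios

For any gain $\kappa=(k_1,\dots,k_n)$, let $M_\kappa(h)$ be the sample-and-hold matrix of the chain. Set $k_0=1$, $k_j=0$ for $j>n$, and $\gamma(t)=\sum_jk_jt^j/j!$. Since $\gamma'(t)=\kappa e^{A_nt}e_1$, the matrix determinant lemma gives
$$G(w):=\frac{\det(I-wM_\kappa)}{(1-w)^{n+1}}=\sum_{m\ge0}\gamma(mh)w^m,\qquad|w|<1.\tag{6}$$
Letting $w\to1$, we find $\det(I-M_\kappa)=k_nh^n$.

Put $\beta_j=j!\,k_jh^j$ and $c=\beta_1$. We call $\kappa$ *submultiplicative* if $c>0$ and $0\le\beta_{i+j}\le\beta_i\beta_j$ for all $i,j$. The gain $\kappa_n$ has this property, with $c=n^2h$, because the ratios $\beta_{j+1}/\beta_j=(n^2-j^2)h$ decrease to zero.

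For a submultiplicative gain, the numbers $b_j=\beta_j/c^j$ satisfy $1=b_0=b_1\ge b_2\ge\dots\ge0$. Define an even real polynomial $C$ and an odd real polynomial $S$ by
$$C(y)-\mathrm iS(y)=\sum_jb_j\frac{(-\mathrm iy)^j}{j!}.$$
The alternating series estimate gives
$$\begin{aligned}&y-y^3/6\le S(y)\le y&&(0\le y\le1.6),\\&0<C(y)\le1,\quad S'(y)>0,\quad(yC(y))'\ge1-\tfrac32y^2&&(0\le y\le1.1).\end{aligned}\tag{7}$$

Now use the expansion $(1-e^{-s})^{-1}=\frac12+\sum_{l\in\mathbb Z}(s+2\pi\mathrm il)^{-1}$ and its derivatives in (6). Sums over $l$ are symmetric. With $\phi_l=\phi+2\pi l$, we obtain the usual aliasing formula
$$G(e^{-\mathrm i\phi})=\frac12-\sum_l\frac{S(c/\phi_l)}{\phi_l}-\mathrm i\sum_l\frac{C(c/\phi_l)}{\phi_l},\qquad0<\phi\le\pi.\tag{8}$$
At $\phi=\pi$ it becomes
$$E_\kappa(h):=2^{-n}\det(I+M_\kappa)=1-\sum_{m=1,3,5,\dots}\frac4{m\pi}S\Big(\frac c{m\pi}\Big).\tag{9}$$
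If $E_\kappa(h)<0$, then $M_\kappa$ has a real eigenvalue below $-1$. By (7),
$$1-\frac c2\le E_\kappa(h)\le1-\frac c2+\frac{c^3}{144},\qquad0<c\le5.\tag{10}$$
The upper bound is convex in $c$ and negative at $2.14$ and at $5$. It is therefore negative on $[2.14,5]$.

Write $E_n=E_{\kappa_n}$. If $1-\tanh(t/2)=\sum_j\epsilon_jt^j$, then (9) reads
$$E_n(h)=\sum_j\epsilon_jk_{n,j}h^j=1-\frac{n^2}2h+\frac{n^2(n^2-1)(n^2-4)}{144}h^3-\cdots.$$

**Definition 1.** For $n\ge1$, the *critical ratio* $\theta_n$ is the smallest positive zero of the polynomial $E_n$. We set $\theta_0=\infty$.

**Proposition 3.** *On $(0,2.14/n^2]$, the polynomial $E_n$ is strictly decreasing and $E_{n+1}<E_n$. The ratios $\theta_n$ exist, decrease strictly, and satisfy $2\le n^2\theta_n<2.14$. Moreover $n^2\theta_n\to c_*=2.131\ldots$, the first positive solution of*
$$\sum_{m=1,3,5,\dots}\frac4{m\pi}\sin\frac c{m\pi}=1.$$

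*Proof.* Monotonicity in $h$ follows from (9) and $S'>0$. Existence and the bounds follow from (10).

To compare $E_{n+1}$ with $E_n$, fix an odd $m$ and let $d_j=(k_{n+1,j}-k_{n,j})(h/m\pi)^j$. By (5),
$$d_{j+1}\le\frac{n(n+1)h}{j\pi}\,d_j\le\frac{4.28}{j\pi}\,d_j,\qquad j\ge1,$$
so $d_{j+2}\le0.93\,d_j$. The difference between the two values of $S$ in (9) is $d_1-d_3+d_5-\cdots>0$. Thus $E_{n+1}<E_n$, and $\theta_{n+1}<\theta_n$.

Finally, $b_j=\prod_{l<j}(1-l^2/n^2)$ lies in $[0,1]$ and tends to $1$ as $n\to\infty$. Hence $E_n(c/n^2)$ converges uniformly on $[0,2.14]$ to the right side of (9) with $S=\sin$. This limit is strictly decreasing, so the zeros converge. ∎

### C. Exact Stability Range

The critical ratio detects an eigenvalue at $-1$. We must still show that no complex eigenvalue reaches the unit circle earlier, and that stability is never regained. We also need the blended gains
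$$\kappa_{n,t}=t\kappa_n+(1-t)(\kappa_{n-1},0),\qquad0\le t\le1.$$

**Proposition 4.** *Let $n\ge1$ and $h>0$.*

*(i) $\rho(M_{\kappa_n}(h))<1$ if $h<\theta_n$, and $\rho(M_{\kappa_n}(h))>1$ if $h>\theta_n$.*

*(ii) If $h<\theta_{n-1}$, then $\rho(M_{\kappa_{n,t}}(h))<1$ for all sufficiently small $t>0$.*

*(iii) If $n\ge2$ and $h>\theta_{n-1}$, then $\rho(M_{\kappa_{n,t}}(h))>1$ for all $t\in[0,1]$.*

*Proof.* The argument has four parts.

**Part 1: A submultiplicative gain with $c\ge2.14$ gives $\rho>1$**

For $c\le5$ this follows from (10). Let $c\ge5$. Comparing the coefficients of $w^2$ in $\log((1-w)G(w))$ gives
$$\operatorname{tr}M_\kappa^2-n=\gamma(h)^2+1-2\gamma(2h)=\sum_{m\ge1}\Delta_m,\qquad\Delta_m=\sum_{i+j=m}\frac{\beta_i\beta_j}{(i!\,j!)^2}-\frac{2^{m+1}\beta_m}{(m!)^2}.$$
For $m\ge5$, submultiplicativity and $\binom{2m}m\ge2^{m+1}$ give $\Delta_m\ge0$. The other terms are
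$$\Delta_1=-2c,\qquad\Delta_2=c^2-\tfrac32\beta_2,\qquad\Delta_3=\tfrac12c\beta_2-\tfrac7{18}\beta_3,$$
$$\Delta_4=\tfrac1{16}\beta_2^2+\tfrac1{18}c\beta_3-\tfrac5{96}\beta_4\ge\tfrac1{18}c\beta_3.$$
Since $c\ge5$ and $\beta_3\le c\beta_2$,
$$\operatorname{tr}M_\kappa^2-n\ge c(c-2)+\frac{c-3}2\beta_2+\frac{c-7}{18}\beta_3\ge c(c-2)+\Big(\frac15-\frac19\Big)\beta_3>0.$$
Hence some eigenvalue has modulus greater than $1$.

**Part 2: For $\kappa_n$ and $c\le2.14$, no non-real eigenvalue has modulus one**

By conjugation, it suffices to show that (8) does not vanish for $0<\phi<\pi$. Put $y=c/\phi$, $\bar y=c/(2\pi-\phi)$ and $\psi(r)=C(c/r)/r$.

*Case 1: $\phi\ge2$ or $y\le1$.* Then $y\le1.07$, and we claim that $y^2+y\bar y+\bar y^2<2$. This expression equals $c^2(4\pi^2-v)/v^2$ with $v=\phi(2\pi-\phi)$. It decreases in $\phi$ and is below $1.94$ at $\phi=2$. If instead $\phi<2$ and $y\le1$, then $\bar y<y/2$ and the expression is below $7/4$.

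Integrating the last inequality in (7) now gives
$$c\big[\psi(\phi)-\psi(2\pi-\phi)\big]\ge(y-\bar y)\Big(1-\frac{y^2+y\bar y+\bar y^2}2\Big)>0.$$
The same estimate, with smaller values in place of $y$ and $\bar y$, shows that $\psi(\phi+2\pi l)-\psi(2\pi-\phi+2\pi l)>0$ for $l\ge1$. These differences, for $l\ge0$, add up to $-\operatorname{Im}G$. Thus $G\ne0$.

*Case 2: $\phi<2$ and $y>1$.* Here $c>\phi$, and $|c/\phi_l|<1/2$ for $l\ne0$. Suppose that $G=0$. The imaginary part of (8) gives
$$C(y)=\phi\big[\psi(2\pi-\phi)-\psi(2\pi+\phi)+\psi(4\pi-\phi)-\cdots\big].$$
By (7), $\psi$ is positive and decreasing on $[2c,\infty)$. Therefore $0\le C(y)\le\phi/(2\pi-\phi)<1/2$.

The real part gives $S(y)=\phi(\frac12-\Sigma)$, where $\Sigma=\sum_{l\ne0}S(c/\phi_l)/\phi_l$. We have
$$\frac1{12}\le\sum_{l\ne0}\phi_l^{-2}\le\frac14.$$
The lower bound follows from convexity on pairing $l$ with $-l$, and the upper bound from $|\phi_l|\ge(2|l|-1)\pi$. By (7),
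$$\frac\phi{13}\le\frac{23}{24}\cdot\frac c{12}\le\Sigma\le\frac c4\le0.535.$$
It follows that $-0.07\le S(y)\le\phi(\frac12-\frac\phi{13})\le\frac9{13}$. Then
$$|F_n(\mathrm i\phi/h)|^2=C(y)^2+S(y)^2<\tfrac14+\tfrac{81}{169}<1,$$
which contradicts Proposition 2.

**Part 3: Proof of (i)**

Since $M_{\kappa_n}=I+h(A_n-e_1\kappa_n)+O(h^2)$, we have $\rho<1$ for small $h$. For $0<h<\theta_n$, the eigenvalue $1$ is excluded by $k_{n,n}h^n>0$, and the eigenvalue $-1$ by $E_n(h)>0$. Part 2 excludes the rest of the unit circle. By continuity, $\rho<1$ on the whole interval.

For $\theta_n<h\le2.14/n^2$ we have $E_n(h)<0$. Part 1 covers all larger $h$.

**Part 4: Proof of (ii) and (iii)**

Let $\chi_n$ be the characteristic polynomial of $M_{\kappa_n}$, with $\chi_0=1$. The characteristic polynomial is affine in the gain, so for $\kappa_{n,t}$ it is
$$t\chi_n(z)+(1-t)(z-1)\chi_{n-1}(z).$$
Let $h<\theta_{n-1}$. At $t=0$ there is a simple root at $1$, and the other roots lie in the open unit disc. The simple root moves with derivative $-\chi_n(1)/\chi_{n-1}(1)<0$. This proves (ii).

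For (iii), the blended gain has
$$\beta_j=h^j\,\frac{(n+j-2)!}{(n-j)!}\,\big[(1-t)(n-1)(n-j)+tn(n+j-1)\big],\qquad0\le j\le n.$$
The factorial quotient has the nonincreasing successive ratios $n(n-1)-j(j-1)$. The bracket is nonnegative and affine in $j$. Hence $(\beta_j)$ is log-concave, without internal zeros and with $\beta_0=1$, so the gain is submultiplicative.

If $c\ge2.14$, Part 1 applies. Otherwise $(n-1)^2h\le c<2.14$, and Proposition 3 gives $E_n(h)<E_{n-1}(h)<0$. Then $E_{\kappa_{n,t}}=tE_n+(1-t)E_{n-1}<0$. ∎

## IV. Closed-loop Local Stability

The usual stability proofs for NMPC use the optimal cost as a Lyapunov function [4], [5], while [1] uses the $\mathcal L_2$-norm of the predicted error. Such arguments yield sufficient conditions. To obtain necessity as well, we compare the spectrum of $M$ with that of the chains in Section III.

**Theorem 1. Threshold for Large Terminal Weights.** *Let Assumptions 1–3 hold. Fix $Q$, $R$ and a positive ratio $h\ne\theta_\nu$. There are $T_0,p_0>0$ such that, whenever*
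$$T_p\le T_0,\qquad T_S=hT_p,\qquad P\succeq p_0T_p^{1-2\nu}I,$$
*the origin of the closed loop is locally exponentially stable if $h<\theta_\nu$, and unstable if $h>\theta_\nu$.*

*Proof.*

**Part 1: Adapted coordinates**

Let $\mathcal K_i=\operatorname{im}[B,\dots,A^{i-1}B]$, with $\mathcal K_0=\{0\}$. The subspaces $N_i=\{v:A^iBv\in\mathcal K_i\}$ increase from $N_0=\ker B$ to $N_\nu=\mathbb R^{n_u}$. Choose an orthonormal basis $(v_a)$ of the input space such that each $N_i$ is spanned by part of it. Let $n_a=\min\{i:v_a\in N_i\}$.

The map $v\mapsto A^{i-1}Bv$ induces a surjection onto $\mathcal K_i/\mathcal K_{i-1}$ with kernel $N_{i-1}$. Hence the vectors $A^{i-1}Bv_a$ with $1\le i\le n_a$ form a basis of $\mathbb R^{n_x}$, and $\max_an_a=\nu$. Write $T=T_p$ and define
$$x=D_T\xi=\sum_a\sum_{i=1}^{n_a}T^iA^{i-1}Bv_a\,\xi_{a,i}.\tag{11}$$

**Part 2: Equivalent problem with unit horizon**

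Measure time in units of $T$ and divide the cost by $T$. The linear-quadratic problem now has horizon $1$, sampling time $h$, gain $KD_T$, and data
$$\hat A=TD_T^{-1}AD_T,\quad\hat B=TD_T^{-1}B,\quad\hat Q=D_T^TQD_T,\quad\hat Z=TD_T^{-1}P^{-1}(D_T^{-1})^T.$$
Its sample-and-hold matrix is $D_T^{-1}MD_T$.

For $i<n_a$, the map $TA$ sends the basis vector $(a,i)$ in (11) to the vector $(a,i+1)$. For $i=n_a$, the image is $T^{i+1}A^iBv_a$. Its coordinates are $O(T)$, because $A^iBv_a\in\mathcal K_i$. Thus, in the input basis $(v_a)$, the pair $(\hat A,\hat B)$ tends to a direct sum of chains of lengths $n_a$. The input cost is decoupled, since this basis is orthonormal. Furthermore,
$$\hat Q=O(T^2),\qquad\|\hat Z\|=O\big(T^{1-2\nu}\|P^{-1}\|\big).$$

**Part 3: Passage to the limit**

By continuity of (4), $D_T^{-1}MD_T$ is arbitrarily close to $\bigoplus_aM_{\kappa_{n_a}}(h)$ when $T_0$ and $1/p_0$ are small. If $h<\theta_\nu$, every block has $\rho<1$ by Propositions 3 and 4(i). If $h>\theta_\nu$, a longest block has $\rho>1$. Both strict inequalities persist under small perturbations, and Proposition 1 applies. ∎

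Theorem 1 leaves open whether a more careful choice of diagonal weight permits a longer hold. In the worst case, such a choice gains exactly one unit of the index.

**Theorem 2. Threshold for Diagonal Terminal Weights.** *Fix $Q\succeq0$, $R\succ0$ and $h>0$, and let $T_S=hT_p$.*

*(i) Let Assumptions 1–3 hold and $h<\theta_{\nu-1}$. There are $\bar p,T_0>0$ such that $P=\bar p\,T_p^{1-2\nu}I$ makes the origin locally exponentially stable for every $T_p\le T_0$.*

*(ii) Let $\nu\ge2$ and $h>\theta_{\nu-1}$. Under Assumption 2, consider the single-input plant of index $\nu$*
$$\dot x_i=a_ix_i+u,\qquad i=1,\dots,\nu,\qquad1\le a_1<\dots<a_\nu<2.\tag{12}$$
*There is $T_0>0$ such that, for each $T_p\le T_0$, the origin is unstable for every diagonal $P\succ0$. Moreover, there is $r>0$, depending on $T_p$ but not on $P$, such that almost every trajectory starting in the ball $|x|\le r$ leaves it. Without constraints, almost every trajectory is unbounded.*

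*Proof.* We again write $T=T_p$.

**Part 1: Proof of (i)**

For $P=\bar p\,T^{1-2\nu}I$, the matrix $\hat Z$ tends to $Z_0/\bar p$ as $T\to0$. Here $Z_0$ vanishes outside the coordinates $(a,\nu)$. On those coordinates it is a principal block of $D_1^{-1}(D_1^{-1})^T$, hence positive definite.

In the limit problem, apply one orthogonal transformation to the inputs of the longest chains and to each of their levels, so as to diagonalize $Z_0$. The problem splits into single chains. The shorter ones have $Z=0$, and their spectral radii are below $1$ because $h<\theta_{\nu-1}\le\theta_{n_a}$. Each longest chain has $Z=ze_\nu e_\nu^T$, with $z>0$ proportional to $1/\bar p$.

Let $W$ be the Gramian of such a chain, and $W'$ its leading block of order $\nu-1$. The Sherman–Morrison formula gives
$$(W+ze_\nu e_\nu^T)^{-1}=tW^{-1}+(1-t)\begin{pmatrix}W'^{-1}&0\\0&0\end{pmatrix},\qquad t=\frac1{1+z(W^{-1})_{\nu\nu}}.$$
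The gain is therefore $\kappa_{\nu,t}$, and $t\downarrow0$ as $\bar p\downarrow0$. Fix $\bar p$ by Proposition 4(ii), choose $T_0$ by continuity, and apply Proposition 1.

**Part 2: Diagonal weights as mixtures of terminal constraints**

From now on the plant is (12), and $P=\operatorname{diag}(p_i)$. For $\Lambda\subseteq\{1,\dots,\nu\}$, let $W_\Lambda$ be the corresponding principal block of $W$. Let $W_\Lambda^+$ be its inverse padded with zeros, with $\det W_\emptyset=1$ and $W_\emptyset^+=0$.

The identity of Mutný, Dereziński and Krause [15, Theorem 1], applied to $P^{1/2}WP^{1/2}\succ0$, states that
$$(P^{-1}+W)^{-1}=\sum_\Lambda\alpha_\Lambda W_\Lambda^+,\qquad\alpha_\Lambda=\frac{\det W_\Lambda\prod_{i\in\Lambda}p_i}{\det(I+PW)},\qquad\sum_\Lambda\alpha_\Lambda=1.$$
Hence $K=\sum_\Lambda\alpha_\Lambda K_\Lambda$, where $K_\Lambda$ is obtained from (4) by substituting $W_\Lambda^+$ for $(Z+W)^{-1}$. This is the gain of the problem with no terminal cost and with the constraints $\hat x_i(T)=0$ for $i\in\Lambda$. It does not depend on $P$.

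**Part 3: Asymptotics for a fixed $\Lambda$**

Let $j=|\Lambda|\ge1$. Apply (11) to the controllable subsystem $(A_\Lambda,B_\Lambda)$, obtaining coordinates $\xi^\Lambda$, and put $\eta=x_{\Lambda^c}/T$. As $T\to0$, the scaled state weight vanishes and $\xi^\Lambda$ becomes a chain of length $j$, unaffected by $\eta$. Only $\xi^\Lambda$ is constrained at the final time. By continuity of the gain formula, and by rescaling the Gramian,
$$K_\Lambda x=(\kappa_j+o(1))\xi^\Lambda+o(1)\eta,\qquad\det W_\Lambda=T^{j^2}(c_\Lambda+o(1)),\quad c_\Lambda>0.\tag{13}$$
The exponent is $\sum_{i\le j}(2i-1)$. Also $K_\emptyset=B^T\Pi(0)=O(T)$.

We draw two consequences. First, in the coordinates (11) of the full plant, $\xi^\Lambda=(\xi_1,\dots,\xi_j)+O(T|\xi|)$ and $\eta=O(|\xi|)$. Thus
$$K_\Lambda D_T\to(\kappa_j,0,\dots,0).\tag{14}$$

Second, $T^jK_\Lambda\to k_{j,j}\ell_\Lambda$, where $\ell_\Lambda$ is the last row of $[B_\Lambda,\dots,A_\Lambda^{j-1}B_\Lambda]^{-1}$, padded with zeros. The transfer function $\ell_\Lambda(sI-A)^{-1}B$ has denominator $\prod_{i\in\Lambda}(s-a_i)$ and equals $s^{-j}+O(s^{-j-1})$ at infinity. Its numerator is therefore $1$.

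The polynomial $q_K(s)=\det\big(sI-(M-I)/T_S\big)$ is affine in $K$. Since $(e^{AT_S}-I)/T_S\to A$ and $T_S^{-1}\int_0^{T_S}e^{A\tau}B\,d\tau\to B$, the determinant lemma gives the coefficientwise limit
$$T^jq_{K_\Lambda}(s)\to k_{j,j}\prod_{i\notin\Lambda}(s-a_i).\tag{15}$$
Both (14) and (15) also hold for $j=0$.

**Part 4: Instability for all diagonal weights**

Suppose that $\rho(M)\le1$ along a sequence of diagonal weights and horizons $T\to0$. We pass to subsequences as needed. Order the weights as $p_{(1)}\ge\dots\ge p_{(\nu)}$ and put $\sigma_j=T^{2j-1}p_{(j)}$, so that $\sigma_{j+1}\le T^2\sigma_j$. Let $\bar\alpha_j=\sum_{|\Lambda|=j}\alpha_\Lambda$. By (13),
$$\bar\alpha_j/\bar\alpha_{j-1}\asymp\sigma_j,$$
where $\asymp$ means equality up to positive factors bounded above and below independently of $P$ and $T$.

*Case 1: $\sigma_{\nu-1}\to\infty$.* Then $\bar\alpha_j\to0$ for $j\le\nu-2$. By (14), $KD_T\to\kappa_{\nu,t}$ for some $t\in[0,1]$. Thus $D_T^{-1}MD_T\to M_{\kappa_{\nu,t}}(h)$, whose spectral radius exceeds $1$ by Proposition 4(iii). This is a contradiction.

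*Case 2: $\sigma_{\nu-1}$ is bounded.* Define probabilities $\mu_\Lambda$ proportional to $\alpha_\Lambda k_{j,j}T^{-j}$, where $j=|\Lambda|$. Their sums $\bar\mu_j$ over the sets of size $j$ satisfy $\bar\mu_j/\bar\mu_{j-1}\asymp\sigma_j/T$.

Since $\sigma_\nu/T\le T\sigma_{\nu-1}\to0$, we have $\bar\mu_\nu\to0$. For $j'\ge j+2$ we also have
$$\bar\mu_j\bar\mu_{j'}\asymp\bar\mu_{j+1}\bar\mu_{j'-1}\frac{\sigma_{j'}}{\sigma_{j+1}}=O(T^2).$$
The limit distribution, still denoted by $\mu$, is therefore supported on at most two sizes $j$ and $j+1$, with $\bar\mu_j>0$ and $\bar\mu_\nu=0$. By (15), positive multiples of $q_K$ converge to
$$q(s)=\sum_\Lambda\mu_\Lambda\prod_{i\notin\Lambda}(s-a_i).$$
This polynomial has degree $d=\nu-j\ge1$ and a positive leading coefficient.

Set $m_1=\sum_{|\Lambda|=j}\mu_\Lambda\sum_{i\notin\Lambda}a_i>0$. The coefficient of $s^{d-1}$ is $\bar\mu_{j+1}-m_1$, which is negative if $d=1$. If $d\ge2$, the bounds $1\le a_i<2$ show that the coefficient of $s^{d-2}$ is
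$$\sum_{|\Lambda|=j}\mu_\Lambda\sum_{\substack{i<l\\i,l\notin\Lambda}}a_ia_l-\sum_{|\Lambda|=j+1}\mu_\Lambda\sum_{i\notin\Lambda}a_i<(d-1)(m_1-\bar\mu_{j+1}).$$
So at least one of these two coefficients is negative.

A real polynomial with a positive leading coefficient and all roots in the closed left half-plane has no negative coefficient. Hence $q$ has a root with positive real part. By Hurwitz's theorem, $q_K$ eventually has such a root $s$ too. Then $1+T_Ss$ is an eigenvalue of $M$ outside the unit circle, again a contradiction.

**Part 5: Escape from a fixed ball**

We have shown that $\rho(M)>1$ for all small $T$ and all diagonal $P\succ0$. Fix such a $T$. Since $(Z+W)^{-1}\preceq W^{-1}$, the input (3) and its trajectory are $O(|x|)$ uniformly in $P$. Hence the constraints are inactive on a ball $|x|\le r$ independent of $P$, and there $x(t_{k+1})=Mx(t_k)$ exactly.

The vectors whose $M$-orbit is bounded form a proper subspace. Every other initial state in the ball leaves it, and has an unbounded trajectory if there are no constraints. ∎

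**Remark 1.** The plant (12) meets the smoothness, isolated equilibrium and local reachability hypotheses of [1, Theorem 1]. Take $\nu=3$, $\frac12<h\le1$ and a short horizon. By Theorem 2(ii), no diagonal weight makes any ball $|x|\le\varepsilon$ with $\varepsilon<r$ stable. That theorem therefore fails without a restriction on $h$.

**Remark 2.** Diagonality is essential in Theorem 2(ii). If $Q\succ0$ and $P$ is the stabilizing solution of the algebraic Riccati equation, then $K$ is the infinite-horizon gain for every $T_p$. Any sufficiently small $T_S$ then gives stability.

**Remark 3.** A continuous nonnegative barrier term that vanishes near the origin can be added to (2) without changing the proofs. The Gaussian penalty in the example of [1] does not vanish there and is not covered. It is also absent from the stability theorem of [1].

## V. WORKED EXAMPLES

The values in Table I are computed from the polynomials $E_\nu$, without simulation. The last column gives the least integer $N=T_p/T_S$ with $1/N<\theta_\nu$.

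**Table I. Critical ratios**

| $\nu$ | $E_\nu(h)$ | $\theta_\nu$ | $\nu^2\theta_\nu$ | $N$ |
|---|---|---|---|---|
| 1 | $1-h/2$ | 2 | 2 | 1 |
| 2 | $1-2h$ | 0.5 | 2 | 3 |
| 3 | $1-\frac92h+\frac52h^3$ | 0.22888 | 2.060 | 5 |
| 4 | $1-8h+20h^3$ | 0.13056 | 2.089 | 8 |
| 5 | $1-\frac{25}2h+\frac{175}2h^3-63h^5$ | 0.08415 | 2.104 | 12 |
| 6 | $1-18h+280h^3-756h^5$ | 0.05867 | 2.112 | 18 |

The simulations in [1] use $h=0.1$ and a Lotka–Volterra model with one input per species. At a positive set point this model has $\nu=1$, so every ratio $h\le1$ lies below the threshold.

The same ratio behaves differently on other plants with short horizons. The inverted pendulum on a cart has $\nu=4$, and all large terminal weights stabilize it locally. Adding a first-order actuator lag gives $\nu=5$. Since $\theta_5<0.1<\theta_4$, all large weights now destabilize the loop, while the intermediate weight of Theorem 2(i) stabilizes it. For the plant (12) with $\nu=6$, no diagonal weight works.

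The loss of stability with increasing weight can be seen by hand on the double integrator, with $Q=0$, $R=1$ and $h=1$. Constrain the terminal velocity to zero and give the terminal position the weight $p$. The scaled gain is $\kappa_{2,t}$ with $t=pT_p^3/(pT_p^3+12)$. The closed-loop eigenvalues are $0$ and $1-6t$, so the loop is exponentially stable exactly when $0<pT_p^3<6$.

Finally, consider a direct method that optimizes over inputs constant on each sampling interval. For an unconstrained linear plant and small $T_S$, the discretized pair is controllable in $\nu$ steps. With $Q\succ0$ and a terminal equality constraint, the usual shifting argument [6] gives stability as soon as $N\ge\nu$. Holding the first value of the continuous-time solution with the same terminal constraint requires $N>\nu^2/2.14$ for short horizons, since the proof of Theorem 1 includes $Z=0$.

## VI. CONCLUSIONS

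For short horizons, near an interior equilibrium with controllable linearization, the admissible holding time in Pontryagin-based NMPC is governed by the controllability index. Large terminal weights stabilize below the ratio $\theta_\nu\sim c_*/\nu^2$ and destabilize above it. A suitable diagonal weight extends the range to $\theta_{\nu-1}$, and no larger range holds for all plants of that index. Time-varying references and constraints that are active at the equilibrium lie outside these results.
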